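# A Logarithmic Threshold for Bounded-Delay Throughput under Memoryless Exponential Backoff with Multipacket Reception

Claude

*Autonomous unpublished manuscript*

***Abstract -*** Delay under exponential backoff is usually computed by assuming that all transmissions collide with the same probability. The calculation predicts that a large network carries a positive load with bounded mean delay, whatever its minimum contention window. This paper determines when the actual, coupled network does so. We consider $N$ buffered stations with equal Poisson arrival rates and memoryless, uncapped backoff with a fixed factor $r>1$. The minimum window is $W\ge2$, the receiver decodes up to $M$ packets at once, and $MW\le\sqrt N$. We prove that, as $N$ grows, the safe-bounded-mean-delay throughput is of order $M$ if and only if $MW$ is at least of order $\log N$. The same threshold governs delay jitter and every higher moment.

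Above the threshold, the mean delay is $O(W)$ slots at all loads between $1/N$ and a sufficiently small constant times $M$. These results cover carrier-sensing networks with bounded ratios of slot lengths. For slotted ALOHA above the threshold, with fixed $M$ and a sufficiently small fixed load, we also prove that the usual mean-delay formula is asymptotically exact, as are the usual moment conditions away from their critical points.

## I. INTRODUCTION

### A. Motivation and Summary of Contributions

Stations in a wireless local area network (WLAN) resolve collisions by exponential backoff (EB). Zhang, Liew and Chen [1] observed that saturation throughput overstates what such a network offers to delay-sensitive traffic. They introduced the safe-bounded-mean-delay (SBMD) and safe-bounded-delay-jitter (SBDJ) throughputs, and studied how these grow with the multipacket reception (MPR) capability $M$. Their analysis assumes a constant collision probability $p_c$. For large networks it gives the conditions $p_c<1/r^2$ for finite mean delay and $p_c<1/r^3$ for finite jitter. The resulting throughputs are positive and do not depend on the minimum window $W$.

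This decoupling assumption cannot be taken for granted, because delay moments are decided by rare events. A burst of arrivals can jam the channel. Stations leave the jam with long queues, and draining these queues can start the next jam. Two questions therefore remain: (i) when does the actual network use a constant fraction of the channel with bounded delay, and (ii) when it does, are the formulas of [1] correct?

We study the exact Markov chain of the network. All results assume memoryless backoff with fixed $r$, symmetric Poisson traffic, bounded ratios of slot lengths, $W\ge2$, $MW\le\sqrt N$, and large $N$. Our contributions are as follows.

- If $MW\ge a\ln N$ for a constant $a>0$, then any prescribed delay moment is finite at all loads up to a constant times $M$. For such loads above $1/N$, the mean delay is $O(W)$ slots (Theorem 1). In particular, binary EB on a collision channel carries a constant load with $O(\log N)$ mean delay once its minimum window is $\ln N$.
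- If $MW=o(\log N)$, no load of order $M$ has finite mean delay (Theorem 2). Thus $MW\asymp\log N$ is the threshold for both SBMD and SBDJ throughput (Theorem 3).
- For slotted ALOHA above the threshold, with fixed $M$ and small fixed load, the mean delay is asymptotic to $W/(1-rp_c)$. The $k$th delay moment is finite if $p_c<r^{-(k+1)}$ and infinite if $p_c>r^{-(k+1)}$ (Theorem 4).

### B. Related Work

The decoupling assumption was popularized by Bianchi [3] and is applied to queueing delay in [1], [2], [4]. Our memoryless model is the "real system" of [2], extended to MPR and unequal slots. Mean-field limit theorems such as [5] take transmission probabilities of order $1/N$. This corresponds to a window, and hence a delay, of order $N$.

For the exact dynamics with infinitely many users, Aldous [6] proved that binary EB is unstable at every positive load. Goldberg and Lapinskas [7] recently extended this to all backoff protocols. With $N$ buffered stations, Bernoulli arrivals and a constant initial window, binary EB is stable at load $N^{-O(\log N)}$ [8], and in fact at load $O(N^{-3/4-\epsilon})$ [9]. Håstad, Leighton and Rogoff [10] proved that it is unstable above load $1/2$ for large $N$, whereas superlinear polynomial backoff is stable at every load below one. Logarithmic or constant mean delay at constant load has been obtained with specially designed protocols [11], [12]. We are not aware of an earlier proof that EB itself is stable at a constant load with a polylogarithmic initial window.

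Three ideas are borrowed. Potentials that combine queue lengths and windows appear in [9], [10]. The self-sustaining jam of Lemma 5 follows Aldous [6]; see also [14]. The comparison with a network of $N-1$ stations in Theorem 4 is used for saturated stations by Combes, Mathieu and Bonald [13]. The main new step is to show that the network recovers from an arbitrary configuration of queues without falling into a cycle of jams.

Section II describes the model. Section III bounds delay above the threshold, and Section IV proves the converse. Section V treats the exact asymptotics, and Section VI concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

### A. System Setup

Each of $N$ stations has an infinite first-in-first-out queue. At the start of a slot, station $i$ holds $Q_i$ packets. If its head-of-line (HOL) packet has collided $b$ times, the packet is in *stage* $b$ and the station has window $w_i=Wr^b$. An empty station has $w_i=0$. The state is $x=(Q_i,w_i)_{i\le N}$. Let $B$ be the set of backlogged stations and $n=|B|$.

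Each $i\in B$ transmits independently with probability $1/w_i$. Let $X_i$ indicate this event and let $X=\sum_iX_i$. If $X\le M$, all transmitted packets are delivered. Otherwise they all move up one stage. There is no retry limit. Throughout,

$$W\ge2,\qquad K:=MW\le\sqrt N,\qquad \delta:=1-1/r. \tag{1}$$

Idle, successful and collision slots have lengths in $[\sigma,1]$, where $\sigma>0$ is fixed. Slotted ALOHA is the case $\sigma=1$. Packets reach the stations in independent Poisson processes of rate $\nu=\lambda/N$, so $\lambda$ is the *total* load. They join the queues at the end of the slot. The number $A_i$ of arrivals in a slot can be coupled so that $A_i^-\le A_i\le A_i^+$. Here $A_i^-$ and $A_i^+$ are Poisson with means $\sigma\nu$ and $\nu$, and are independent of the transmissions in that slot.

The empty state is reachable from every state and has a self-loop. The network is *stable* if it has a stationary distribution, which is then unique and symmetric. We write $\mathrm E_x$ for the chain started at $x$. For functions of the state, $\mathrm E$ refers to steady state. Put

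$$\Delta g(x)=\mathrm E_xg(x_1)-g(x),\qquad \langle g\rangle=\frac1T\sum_{t<T}\mathrm E_xg(x_t),$$

where the horizon $T$ will be specified. Positive constants $c,C$ may change from line to line. They, and the meaning of "large $N$", depend only on $r$ and on the parameters declared fixed.

### B. Events in One Slot

For a state $x$, define

$$f=\sum_{i\in B}\frac1{w_i},\quad p=\Pr\nolimits_x\{X\ge M\},\quad p_i=\Pr\nolimits_x\{X-X_i\ge M\},\quad q=\Pr\nolimits_x\{X\le M\}.$$

Thus $p_i$ is the collision probability of station $i$. Let $u$ be the expected number of deliveries in the slot. For $i\in B$,

$$\max(1-q,\;p-1/w_i)\le p_i\le p\le f/M,\qquad u\ge\tfrac12q\min(f,M). \tag{2}$$

The last bound follows by adding $u\ge f\Pr_x\{X\le M-1\}$ and $u\ge M\Pr_x\{X=M\}$.

Put $Q_i'=(Q_i-1)^+$ and $R_i=w_i+WQ_i'$, so that $R_i\ge WQ_i$. In one slot $R_i$ changes by $\alpha_i+WA_i$. Here $\alpha_i$ is $0$, $-w_i$ or $(r-1)w_i$ according as the station is silent, succeeds or collides. For $m\ge1$ and $y\ge w_i>0$,

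$$\mathrm E_x(y+\alpha_i)^m-y^m\le y^{m-1}(r^mp_i-1). \tag{3}$$

Indeed, with $v=w_i/y$ the left side is $y^{m-1}v^{-1}[p_i(1+(r-1)v)^m+(1-p_i)(1-v)^m-1]$. The bracket is convex in $v$ and vanishes at $0$, so the expression is largest at $v=1$. Equality holds in (3) if $m=1$ or $y=w_i$.

A *reload* is a delivery by a station with $Q_i\ge2$. Let $s$ be the expected number of reloads in the slot. Since $\mathrm E(A_i^+-1)^+\le\nu^2$,

$$\Delta Q_i'\le\nu\mathbf 1_{i\in B}+\nu^2,\qquad \Delta\sum_iQ_i'\le\nu n+\lambda\nu-s. \tag{4}$$

The *schedule* of a HOL packet is the set of slots in which it would transmit if all its attempts collided. Schedules can be drawn independently, and a packet follows its schedule until it is delivered. If the scheduled window starts at $w$ and equals $w(t)$ after $t$ slots, then

$$\mathrm Ew(t)=w+(r-1)t,\qquad \mathrm E[1/w(t)]\le1/(w+\delta t). \tag{5}$$

For the second bound, $\beta_t=\mathrm E[1/w(t)]$ satisfies $\beta_{t+1}\le\beta_t-\delta\beta_t^2$ by Jensen's inequality. Hence $1/\beta_{t+1}\ge1/\beta_t+\delta$.

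### C. Delay and Safe Throughput

The delay $D$ of a packet is the number of slots after its arrival slot, up to and including its delivery slot. In a stable network we give $D$ its long-run distribution over packets. For $k\ge1$,

$$\mathrm ED=\frac{\mathrm EQ_1}{\mathrm EA_1},\qquad \frac\sigma2\,\mathrm Ew_1^k\le\mathrm ED^k\le(\sigma\nu)^{-k-1}\mathrm EQ_1^k. \tag{6}$$

The identity is Little's law. For the lower bound, a packet that arrives while its station is silent with window $w$ waits at least a geometric time of mean $w$. For the upper bound, later arrivals at a station do not affect a packet already there. Given $D$, that packet therefore leaves behind at least $\sigma\nu D$ packets on average. Jensen's inequality now applies, since a station delivers at most one packet per slot and does so at rate at least $\sigma\nu$.

Let $S_k$ be the supremum of all $S\ge0$ such that every load in $(0,S]$ is stable with $\mathrm ED^k<\infty$. Then $S_1$ and $S_2$ are the SBMD and SBDJ throughputs of the exact model. Clearly $S_k\le S_1\le M/\sigma$.

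## III. DELAY PERFORMANCE ABOVE THE THRESHOLD

A network with long queues may have a high collision probability for a long time. This is harmless if the queues drain quickly meanwhile. Subsection A turns this observation into a criterion, and the remaining subsections verify it.

### A. A criterion for finite delay moments

***Lemma 1:*** Fix $k\ge1$ and $0\le p_0<r^{-(k+1)}$, and put $\xi=(p-p_0)^+$. There is $\epsilon_0>0$ such that the following holds for large $N$. Suppose that $\lambda\le M$, $0\le\kappa\lambda\le\delta/(4r)$, and that for some horizon $T$,

$$\langle\xi\rangle\le\kappa\langle s\rangle+\epsilon_0\quad\text{for every initial state.} \tag{7}$$

Then the network is stable and converges to steady state from every state. Moreover $\mathrm ER_1^k\le C\Lambda^{2k}$, where $\Lambda=N+1/\nu+T(1+\kappa M)$.

The proof is in Appendix A.

### B. Recovery from congestion

Over long periods, a constant fraction of the slots are free of collisions, whatever the load.

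***Lemma 2:*** There is $C$, depending only on $r$, such that for every state $x$ and bounded stopping time $\tau$,

$$\mathrm E_x\tau\le C\,\mathrm E_x\sum_{t<\tau}q(x_t)+CN^2.$$

Proof: Let $L=(4rN/(\sqrt r-1))^2$. Let $\Phi(x)$ be the maximum of $\sum_iv_iw_i$ over weights on the stations with $0<w_i\le L$, subject to

$$0\le v_i\le w_i^{-1/2},\qquad\sum_iv_i\le1.$$

Then $0\le\Phi\le L$. An optimal choice uses as much weight as possible, so

$$\sum_iv_i\ge\min(1,f)-N/L\ge1-q-N/L.$$

We obtain feasible weights for the next state as follows. A silent station keeps its weight. A station that collides has its weight divided by $\sqrt r$, provided that $rw_i\le L$. All other weights become zero. Stations with $rw_i>L$ carry total weight at most $N\sqrt{r/L}$. Using $p_i\ge1-q$,

$$\Delta\Phi\ge\sum_iv_i(\sqrt r\,p_i-1)-\frac{rN}{\sqrt L}\ge\frac{\sqrt r-1}2-2\sqrt r\,q.$$

Optional stopping completes the proof. ∎

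### C. Calm periods

Let $0<\eta\le\eta_0:=1/(12er^4)$ and $0<\theta\le\eta/2$. A state is *calm* if $f\le\eta M$, and $\mathcal C$ denotes the set of calm states. Define the *profile* of a state by

$$F_x(t)=\sum_{i\in B}\frac{\min(WQ_i,t)}{\max(w_i,t)},\qquad t>0.$$

Up to constants, $F_x(t)/W$ is the rate at which the present backlog would be delivered during the next $t$ slots if there were no collisions. The profile is continuous, and $F_x(t)=tf$ for $t\le W$.

***Lemma 3:*** Let $N$ be large, $\lambda\le\theta M$ and $t^*\ge W$. Suppose that $F_x\le\theta K$ on $(0,t^*]$. The following hold with $c,C$ depending only on $r$, and with $\varepsilon=(C\theta/\eta)^{\eta K/2}$.

(a) With probability at least $1-t^*\varepsilon$, all states $x_t$ with $t\le t^*$ are calm.

(b) If $F_x(t^*)=\theta K$, the expected number of deliveries in the first $\lfloor t^*\rfloor$ slots is at least $(c\theta M-Nt^*\varepsilon)\lfloor t^*\rfloor$.

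The proof is in Appendix B. The lemma says that a backlog large enough to end a calm period first gives that period a high throughput.

### D. Stability and mean delay

Fix $a>0$ and $\eta\le\eta_0$, and suppose that $K\ge a\ln N$. Fix $\theta=\theta(r,a,\eta)$ so small that $\varepsilon\le N^{-100}$. This is where the threshold enters. For an integer $H$ with $N^3\le H\le N^{50}$, call $x$ *clean* if $F_x\le\theta K$ on $(0,H]$.

Divide time into phases, each determined by the state $x$ in which it starts.

1. If $f>\theta M$, the phase lasts one slot.
2. If $f\le\theta M$ but $x$ is not clean, it lasts $\lfloor t^*\rfloor$ slots, where $t^*=\inf\{t:F_x(t)>\theta K\}\in[W,H)$.
3. If $x$ is clean, it lasts $H$ slots.

Let $\tau$ be the starting time of the first clean phase.

***Lemma 4:*** There are constants $c,C$ such that, with $\kappa=C/M$, the following hold for large $N$, all $\lambda\le cM$ and every initial state.

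(a) $\mathrm E_x\tau\le CN^2+\kappa\sum_iQ_i$.

(b) With $T=N^6$, we have $\langle\mathbf 1_{\mathcal C^c}\rangle\le\kappa\langle s\rangle+C/N$.

Proof: In a phase of type 1 or 2, the expected number of deliveries is at least $c\theta M$ times the expected sum of $q$ over the phase. This follows from (2) and Lemma 3(b), respectively.

Let $\tau'$ be the smaller of $\tau$ and the first phase boundary at or after a given deterministic time. Summing over phases and applying Lemma 2 gives

$$\mathrm E_x\tau'\le CN^2+\frac\kappa2\,\mathrm E_x[\text{deliveries before }\tau']$$

for a suitable $\kappa=C/M$. Deliveries number at most $\sum_iQ_i$ plus arrivals. They also number at most $N$ plus reloads plus arrivals, because a packet that is not initially HOL becomes HOL through a reload or on arrival. The expected number of arrivals is at most $\lambda\mathrm E_x\tau'$, and we choose $c\le\theta$ so that $\kappa\lambda\le1$.

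The first count gives (a) when the deterministic time tends to infinity. The second gives

$$\mathrm E_x\tau'\le CN^2+\kappa\,\mathrm E_x[\text{reloads before }\tau']. \tag{8}$$

For (b), take $H=N^3$, so that $T=H^2$, and consider the phases starting before $T$. At most $H$ of them are clean, so the others form at most $H+1$ runs. Apply (8) to each run and Lemma 3(a) to each clean phase. At most $MH$ of the reloads counted occur after time $T$. Hence

$$T\langle\mathbf 1_{\mathcal C^c}\rangle\le CN^2(H+1)+\kappa T\langle s\rangle+\kappa MH+H^3\varepsilon,$$

which proves (b). ∎

***Theorem 1:*** Fix $k\ge1$ and $a>0$. There is $c=c(r,k,a)>0$ such that, for large $N$, if $MW\ge a\ln N$ and $0<\lambda\le cM$, then the network is stable and $\mathrm ED^k<\infty$. If also $\lambda\ge1/N$, then

$$W\le\mathrm ED\le5W/\sigma.$$

Proof: We may assume $k\ge2$. Take $\eta=p_0=\min(\eta_0,r^{-k-1}/2)$. By (2), $\xi\le\mathbf 1_{\mathcal C^c}$, so Lemma 4(b) gives (7). For small $c$, Lemma 1 and (6) prove the first assertion.

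Now let $\lambda\ge1/N$, so that $\Lambda\le CN^6$. Lemma 1 with moment order $2$ gives $\mathrm ER_1^2\le CN^{24}$, and hence $\mathrm E\sum_iQ_i\le CN^{13}$. Start the chain in steady state, take $H=N^{50}$, and count the non-calm slots among the first $H$. Lemmas 4(a) and 3(a), followed by the Cauchy–Schwarz inequality, give

$$\Pr\{\mathcal C^c\}\le\frac{\mathrm E\tau}H+H\varepsilon\le CN^{-37},\qquad\mathrm E[R_1\mathbf 1_{\mathcal C^c}]\le N^{-6}. \tag{9}$$

By (3) and $\nu W\le N^{-1/2}$,

$$\Delta R_1^2\le R_1(r^2p-1+2r\nu W)+2\nu W^2\le-\tfrac12R_1+r^2R_1\mathbf 1_{\mathcal C^c}+2\nu W^2.$$

The left side has stationary mean zero. Since $\nu\ge N^{-2}$, we obtain

$$\mathrm ER_1\le5\nu W^2. \tag{10}$$

The upper bound on $\mathrm ED$ follows from $Q_1\le R_1/W$ and (6). The lower bound is the mean time to a first attempt. ∎

## IV. SBMD AND SBDJ THROUGHPUTS

### A. Collapse below the threshold

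A burst of order $MW$ packets starts a jam, and it has probability $e^{-O(MW)}$. Below the threshold, such bursts recur faster than the stations can empty.

***Lemma 5:*** Fix $\rho>0$. There is $a>0$ such that, for large $N$, if $K\le a\ln N$ and $\rho M\le\lambda\le M/\sigma$, then for every $x$,

$$\Pr\nolimits_x\{n(x_{N^2})<(1-\delta/2)N\}\le N^{-10}.$$

The proof is in Appendix C. When most stations are backlogged, the balance equations for the windows are incompatible with a finite mean delay.

***Theorem 2:*** Fix $\rho>0$. There is $a>0$ such that, for large $N$, if $MW\le a\ln N$ and $\lambda\ge\rho M$, then the network is unstable or $\mathrm ED=\infty$.

Proof: Take $a$ from Lemma 5, and suppose that the network is stable with $\mathrm ED<\infty$. Then $\lambda\le M/\sigma$, and $\Sigma=\sum_iw_i$ has finite mean by (6). Let $\mathcal E=\{n<(1-\delta/2)N\}$. Lemma 5 gives $\Pr\{\mathcal E\}\le N^{-10}$.

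We need two estimates. A station enters stage $b$ at rate at most $\nu$ and stays there for $Wr^b$ slots on average. Hence $\Pr\{0<w_1\le\sqrt N\}\le C\nu\sqrt N\to0$. As $\Pr\{w_1>0\}\ge1/2$,

$$\mathrm E\Sigma\ge N^{3/2}/4. \tag{11}$$

Next, $\Delta w_i\le r+W$ and $\Delta w_i^2\le r^2w_i+W^2$. Thus the second moment of $w_i$ after $N^2$ slots is at most $C(w_i+N^3)^2$. Apply Cauchy–Schwarz and Lemma 5 conditionally on the initial state, and then use stationarity:

$$\mathrm E[\Sigma\mathbf 1_{\mathcal E}]\le CN^{-5}(\mathrm E\Sigma+N^4)=o(\mathrm E\Sigma). \tag{12}$$

If $g\ge0$ has an integrable one-slot increment in steady state, then $\mathrm E\Delta g=0$, by truncation and dominated convergence. Since $\mathrm E\Sigma<\infty$, this applies to $w_i^2$ and to $\Sigma^2$.

First, (2) gives $\Delta w_i^2\ge w_i(r^2p_i-1)\ge r^2w_ip-r^2-w_i$. Summing over $i$ and using (11),

$$r\,\mathrm E[\Sigma p]\le(1-\delta+o(1))\,\mathrm E\Sigma. \tag{13}$$

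Second, the increment of $\Sigma$ is $\sum_i\alpha_i$ plus $W$ times the number of new HOL packets, and that number is at most $M+\sum_iA_i^+$. The increment therefore has mean at most $rNp-n+CK$ and second moment at most $C(\Sigma+N^2)$. Thus

$$0=\mathrm E\Delta\Sigma^2\le2\,\mathrm E[\Sigma(rNp-n+CK)]+C(\mathrm E\Sigma+N^2).$$

By (11) and (12), this gives $r\,\mathrm E[\Sigma p]\ge(1-\delta/2-o(1))\mathrm E\Sigma$, contradicting (13). ∎

### B. The threshold and scaling with MPR capability

***Theorem 3:*** Fix $r>1$, $\sigma>0$ and $k\ge1$, and let $M$ and $W$ depend on $N$ in any way subject to (1). Then

$$\liminf_{N\to\infty}\frac{S_k}M>0\quad\Longleftrightarrow\quad\liminf_{N\to\infty}\frac{MW}{\ln N}>0.$$

Proof: Theorem 1 gives sufficiency. Along any subsequence on which $MW/\ln N\to0$, Theorem 2 gives $S_k/M\le S_1/M\to0$. ∎

***Remark 1:*** This is a strong form of the super-linear scaling proposed in [1]. With $W$ fixed, the safe throughput per unit of MPR capability tends to zero if $M=o(\log N)$. It is bounded away from zero once $M$ is of order $\log N$.

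***Remark 2:*** Let $\lambda=\rho M$ for a sufficiently small constant $\rho$, and let $M\le\sqrt N/2$. The least mean delay over all $W\ge2$ is then $\Theta(1+(\log N)/M)$ slots. For the upper bound, take $W=\max(2,(\ln N)/M)$ in Theorem 1. For the lower bound, combine $\mathrm ED\ge W$ with Theorem 2.

## V. EXACT ASYMPTOTICS FOR SLOTTED ALOHA

In this section $\sigma=1$, and $M$, $a$ and $\lambda\le M/8$ are fixed. We let $N\to\infty$ with $MW\ge a\ln N$, so that $W\to\infty$. Put $P(y)=\Pr\{\mathrm{Poisson}(y)\ge M\}$. The decoupled model has attempt rate $G$, the smallest root of

$$G(1-P(G))=\lambda,$$

and collision probability $p_c=P(G)$. Since $P(y)\le y/M$, we have $G\le2\lambda\le M/4$. Take $\eta=\eta_0$, $T=N^6$ and $\xi=(p-p_c)^+$.

***Lemma 6:*** Uniformly over initial states and over actual loads not exceeding $\lambda$,

$$\langle(f-G)^+\mathbf 1_{\mathcal C}\rangle\le2\langle s\rangle+2G\langle\xi\rangle+o(1).$$

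The proof is in Appendix D.

***Theorem 4:*** In the setting of this section, there is $c=c(r,a)>0$ such that the following hold for every fixed $\lambda\in(0,cM]$ and $k\ge1$.

(a) If $p_c<r^{-(k+1)}$, then $\mathrm ED^k<\infty$ for large $N$, simultaneously at all loads up to $\lambda$.

(b) If $p_c>r^{-(k+1)}$, then $\mathrm ED^k=\infty$ for large $N$.

(c) $\mathrm ED/W\to1/(1-rp_c)$.

Proof: Take $c$ small enough for Theorem 1 to hold with moment order $2$. By Le Cam's inequality [17], the law of $X$ is within total variation distance $\sum_{i\in B}w_i^{-2}\le f/W$ of $\mathrm{Poisson}(f)$. Also, for $y\le\eta M$,

$$P'(y)\le\frac{(\eta M)^{M-1}}{(M-1)!}\le(e\eta)^{M-1}\le\frac1M.$$

So $\xi\le(f-G)^+/M+o(1)$ on $\mathcal C$. Lemmas 4(b) and 6, together with $2G/M\le1/2$, give

$$\langle\xi\rangle\le(2\kappa+4/M)\langle s\rangle+o(1). \tag{14}$$

Choose $c$ so that $(2\kappa+4/M)cM\le\delta/(4r)$. This choice does not involve $k$. Lemma 1 with $p_0=p_c$ proves (a).

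We next show that $p\to p_c$ in probability in steady state. By (4) and (10), $\mathrm Es\le\lambda(5\nu W+\nu)\to0$. By (9), (14) and Lemma 6, $(f-G)^+\to0$ in probability. Moreover,

$$\lambda=\mathrm Eu=\mathrm E[f(1-P(f))\mathbf 1_{\mathcal C}]+o(1).$$

Since $y(1-P(y))<\lambda$ for $y<G$, it follows that $f\to G$, and hence $p\to p_c$, in probability. The same argument applies to the network with one station removed. Its load tends to $\lambda$ from below, and replacing $\sqrt N$ by $2\sqrt N$ in (1) affects none of the proofs.

For (b), fix $p'\in(r^{-(k+1)},p_c)$ and a large $N$. While station 1 is silent, the others evolve as the smaller network. If station 1 transmits when they are in their steady state, it collides with probability greater than $p'$. Choose a finite set $\mathcal F$ of their states, containing the empty state, such that the probability of colliding and leaving them in $\mathcal F$ still exceeds $p'$.

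From stage $b$, the next attempt occurs after an independent geometric time of mean $Wr^b$. The smaller network converges to steady state from each state of $\mathcal F$. So for all $b\ge b_0$ and all starting states in $\mathcal F$, that attempt collides and leaves the others in $\mathcal F$ with probability at least $p'$. During an excursion from the empty state, station 1 has positive probability of being in stage $b_0$ with the others empty. Consequently $\Pr\{w_1=Wr^b\}\ge c_N(rp')^b$ for $b\ge b_0$, with $c_N>0$. Thus $\mathrm Ew_1^k=\infty$, and (6) proves (b).

For (c), stationarity of $\sum_iR_i$ gives $\lambda W=\mathrm E\sum_{i\in B}(1-rp_i)$. On $\mathcal C$ we have $n^2\le f\sum_iw_i\le M\sum_iR_i$. By (9) and (10), $n/W$ is therefore bounded in $L^2$. Since $|p_i-p|\le1/W$ and $p\to p_c$,

$$\mathrm En=(1+o(1))\,\lambda W/(1-rp_c).$$

It remains to bound the packets behind the HOL position. At a backlogged station $Q_1'$ increases by at most $A_1$. At an empty one, the next value of $Q_1'R_1$ has mean $\nu^2W$. Hence

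$$\Delta(Q_1'R_1)\le Q_1'(rp-1)+C\nu R_1+\nu^2W.$$

Taking stationary means and using (9) and (10) gives $N\,\mathrm EQ_1'=O(N\nu^2W^2)=o(W)$. Little's law proves (c). ∎

***Remark 3:*** For every sufficiently large fixed $k$, the load at which $p_c=r^{-(k+1)}$ lies below $cM$. Parts (a) and (b) then show that $S_k$ converges to exactly that load.

## VI. CONCLUSIONS AND DISCUSSIONS

For memoryless EB under the assumptions of Section II, the product $MW$ decides whether a large network can use a constant fraction of the channel with bounded delay. Order $\log N$ is necessary and sufficient, and it can be supplied by the receiver, by the minimum window, or by both. Below this order, the positive throughputs predicted by decoupling are not attained. Above it, the decoupled delay predictions are asymptotically exact for slotted ALOHA with fixed $M$ at small constant loads.

Several questions remain open. Our constants are not sharp, so we do not determine the limits of $S_1$ and $S_2$ above the threshold, or their rate of decay below it. We keep $r$ fixed as $M$ and $N$ grow. Finally, the proofs use memoryless timers and do not cover the uniform countdown timers of IEEE 802.11.

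## APPENDIX A. PROOF OF LEMMA 1

Put $m=k+1$, $\gamma=1-r^mp_0>0$ and $g=\xi-\kappa s$. Define

$$h(x)=T(1+\kappa M)+\sum_{t<T}\Big(1-\frac{t+1}T\Big)\mathrm E_xg(x_t).$$

Then $0\le h\le2\Lambda$, and $\Delta h=\langle g\rangle-g\le\epsilon_0-\xi+\kappa s$. Let

$$Z=\frac1N\sum_i\Big(R_i+\frac\delta{2\nu}Q_i'\Big),\qquad U=r^k(Z+2rh).$$

Since $rp-1\le r\xi-\delta$, (3) and (4) give $\Delta Z\le r\xi-\delta s/(2\lambda)+2\nu W$. The condition on $\kappa$ then yields

$$\Delta U\le-r^m\xi+C(\epsilon_0+\nu W). \tag{15}$$

Define

$$Y_i=R_i+\frac\gamma{2m\nu}Q_i',\qquad y_i=Y_i+U,\qquad\Psi=\sum_iy_i^m,\qquad\Gamma=\sum_iy_i^k.$$

We have $U\le CN^{-1}\sum_iY_i+C\Lambda$, and $Y_i=0$ outside $B$. Therefore

$$\Gamma\le C\sum_{i\in B}y_i^k+CN\Lambda^k. \tag{16}$$

Write the increment of $y_i$ as $\alpha_i+\zeta_i$. By (4) and (15),

$$\mathrm E_x\zeta_i\le\frac\gamma{2m}\mathbf 1_{i\in B}-r^m\xi+C(\epsilon_0+\nu W).$$

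Since $|\alpha_i|\le ry_i$, Taylor's formula gives, for any $\omega>0$,

$$(y_i+\alpha_i+\zeta_i)^m\le(y_i+\alpha_i)^m+my_i^k\zeta_i+\omega\alpha_i^2y_i^{k-1}+C_\omega(\zeta_i^2y_i^{k-1}+|\zeta_i|^m).$$

To see this, bound the remainder by $C|\zeta_i|(|\alpha_i|+|\zeta_i|)(y_i+|\zeta_i|)^{k-1}$, and separate the cases $|\zeta_i|\le y_i$ and $|\zeta_i|>y_i$.

By (3), the first two terms contribute at most

$$-\frac\gamma2\sum_{i\in B}y_i^k+C(\epsilon_0+\nu W)\Gamma$$

to $\Delta\Psi$, because the terms in $\xi$ have a nonpositive sum. The third contributes at most $\omega r^2\Gamma$.

For the last term, $\zeta_i$ equals $r^kN^{-1}\sum_j\alpha_j$ plus a variable of $L^m$ norm at most $C\Lambda$. Also $|\alpha_j|\le rw_jX_j$. Rosenthal's inequality [16] states that independent nonnegative variables satisfy $\mathrm E(\sum V_j)^l\le C_l[(\sum\mathrm EV_j)^l+\sum\mathrm EV_j^l]$ for $l\ge1$. Hence

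$$\mathrm E_x|\zeta_i|^l\le C\Lambda^l+CN^{-l}\sum_jy_j^{l-1},\qquad l\in\{2,m\}.$$

Hölder's inequality gives $\sum_iy_i^{k-1}\sum_jy_j\le N\Gamma$. Applying Young's inequality to $\Lambda^2y_i^{k-1}$, the last term contributes at most $(\omega+C_\omega/N)\Gamma+C_\omega N\Lambda^{2k}$.

Choose $\omega$ and $\epsilon_0$ small, and then $N$ large. With (16) and $\nu W\le N^{-1/2}$, we obtain

$$\Delta\Psi\le-c\Gamma+CN\Lambda^{2k}.$$

The function $\Gamma\ge\sum_iR_i^k$ has finite sublevel sets. Foster's criterion and its moment bound [15, Chs. 11 and 14] give convergence to a stationary law from every state, with $c\,\mathrm E\Gamma\le CN\Lambda^{2k}$. Symmetry completes the proof. ∎

## APPENDIX B. PROOF OF LEMMA 3

*Part (a).* Since $F_x(W)=Wf$, the initial state has $f\le\theta M$. Fix an integer $1\le\ell\le t^*$. It suffices to show that $x_\ell$ is the first non-calm state with probability at most $\varepsilon$.

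Call a station *old* while it still holds the packet that was HOL at time $0$. Old stations contribute at most $\theta M$ to $f$. A non-calm state therefore has at least $\eta K/2$ backlogged stations that are not old.

*Step 1: a product of station factors.* Put

$$\vartheta=\eta/\theta-1,\qquad d_t=\ell-t+W,\qquad\phi(R,d)=\min(1,16R^2/d^2).$$

For an initially backlogged station, let $L_i=W(Q_i+\sum_{t<\ell}A_i^+(t))$. Let $m_i$ be the maximum of $\phi(L_i,d_{t+1})$ over the slots $t<\ell$ in the schedule of its initial packet, with $m_i=0$ if there are none. Let $\psi_i(t)$ be the conditional mean of $m_i$ given that schedule and the variables $A_i^+$ before slot $t$. Define

$$g_i(t)=\begin{cases}1+\vartheta\psi_i(t)&\text{if }i\text{ is old at time }t,\\1+\vartheta\phi(R_i(t),d_t)&\text{otherwise.}\end{cases}$$

If an old station succeeds in slot $t$, then $R_i(t+1)\le L_i$, so $\phi(R_i(t+1),d_{t+1})\le\psi_i(t+1)$. Thus every old station has $g_i(t+1)\le1+\vartheta\psi_i(t+1)$. Every other station has $g_i(t+1)\le1+\vartheta\phi(R_i+\alpha_i+WA_i^+,d_t-1)$.

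*Step 2: removing the dependence between stations.* Condition on the past, and suppose that $x_t$ is calm. Average the bounds just obtained over the independent variables $A_i^+(t)$. This gives numbers $g_i^0,g_i^S,g_i^C$ for the cases of silence, success and collision. Old stations have $g_i^S=g_i^C\le1+\vartheta$. Other backlogged stations have $g_i^S\le g_i^C\le r^2g_i^0$.

Let $\pi_i\le1/2$ be the transmission probability of station $i$, and put $\mu_i=(1-\pi_i)g_i^0+\pi_ig_i^S$. Since $\mu_i\ge\max(1,g_i^0/2)$,

$$\sum_i\pi_ig_i^C/\mu_i\le(1+\vartheta)\theta M+2r^2\eta M\le3r^2\eta M. \tag{17}$$

If every transmission succeeded, the expected product would be at most $\prod_i\mu_i$. On $\{X>M\}$, replace the success factors by collision factors one at a time. Use $X_i\mathbf 1_{X>M}\le X_iz^{X-X_i-M}$ with $z=1/(3r^2\eta)$. The additional expectation is at most

$$\sum_i\pi_i(g_i^C-g_i^S)\,z^{-M}\prod_{j\ne i}\big((1-\pi_j)g_j^0+z\pi_jg_j^C\big).$$

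By (17), the last product is at most $e^M\prod_{j\ne i}\mu_j$. Also $(e/z)^M\le\bar p:=1/(4r^2)$. The conditional mean of $\prod_ig_i(t+1)$ is therefore at most

$$\prod_i\big(\mu_i+\bar p\,\pi_i(g_i^C-g_i^S)\big). \tag{18}$$

This is the value obtained when attempts fail independently with probability $\bar p$.

*Step 3: the individual factors.* For an old station, the factor in (18) equals $g_i(t)$, because $\psi_i$ is a martingale.

For any other backlogged station it is at most $g_i(t)$. This is immediate if $4R_i\ge d_t$. Otherwise, (3) with failure probability $\bar p$ bounds the second moment of $R_i+\alpha_i+WA_i^+$ by

$$R_i^2-\tfrac34R_i+(2r+2)\nu WR_i\le R_i^2-\tfrac12R_i\le R_i^2(d_t-1)^2/d_t^2.$$

For an empty station the factor is at most $1+32\vartheta\nu W^2/(d_t-1)^2$. Since $\sum_{t<\ell}(d_t-1)^{-2}\le2/W$, iteration gives

$$\mathrm E_x\Big[\prod_ig_i(\ell);\ x_0,\dots,x_{\ell-1}\in\mathcal C\Big]\le\exp\Big(64\vartheta\lambda W+\vartheta\sum_i\mathrm E_xm_i\Big). \tag{19}$$

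*Step 4: the initial backlog.* Condition on $L_i$, which is independent of the schedule. Some slot before $\ell/2$ is scheduled with probability at most $\min(1,\ell/w_i)$, and at such a slot $\phi\le\min(1,8L_i/\ell)$. By (5), each later slot is scheduled with probability at most $C/\max(w_i,\ell)$. Moreover $\sum_{j=1}^\ell\phi(L_i,j)\le C\min(L_i,\ell)$. Together these give

$$\mathrm E_x[m_i\mid L_i]\le C\,\frac{\min(L_i,\ell)}{\max(w_i,\ell)}.$$

Since $\mathrm E_x\min(L_i,\ell)\le\min(WQ_i,\ell)+\nu W\ell$, we obtain $\sum_i\mathrm E_xm_i\le C(F_x(\ell)+\lambda W)\le2C\theta K$. So (19) is at most $e^{C\eta K}$. If $x_\ell$ is not calm, then $\prod_ig_i(\ell)\ge(\eta/\theta)^{\eta K/2}$. Markov's inequality proves (a).

*Part (b).* Put $\ell=\lfloor t^*\rfloor$. Modify the process so that all attempts succeed from the first non-calm state on. By (a), this changes the expected number of deliveries in $\ell$ slots by at most $N\ell t^*\varepsilon$. In the modified process each attempt fails with conditional probability at most $\eta\le1/(2r)$. A packet starting at stage $0$ thus has conditional mean service time at most $2W$.

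With probability at least $c\min(1,t^*/w_i)$, an initially backlogged station makes its first attempt within $\lceil\ell/2\rceil$ slots and succeeds. Given this, Markov's inequality shows that with probability at least $1/2$ it delivers another

$$\min\big(Q_i-1,\ \big\lfloor\lfloor\ell/2\rfloor/(4W)\big\rfloor\big)$$

packets in the next $\lfloor\ell/2\rfloor$ slots. The expected total is therefore at least

$$c\sum_{i\in B}\min(1,t^*/w_i)\min(Q_i,t^*/W)=c\,t^*F_x(t^*)/W=c\,\theta Mt^*.\qquad∎$$

## APPENDIX C. PROOF OF LEMMA 5

Put $\epsilon=\delta/4$ and $\mu=\epsilon\sigma\rho/2\le1$. Let $V_t$ be the number of empty stations, and let $\tau$ be the first time with $V_t<\epsilon N$.

In each slot before $\tau$, select $\lceil\epsilon N\rceil$ empty stations. The first packet of a selected station with $A_i^-\ge1$ is a *newcomer*. From $\tau$ on, generate fictitious newcomers in the same way. The numbers of newcomers per slot are then independent binomial variables with mean between $\mu M$ and $M$, and their schedules are independent.

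Call a state *jammed* if $f\ge C_0M$, where $C_0=256/\mu$. Chernoff's bound gives $q\le e^{-C_0M/8}$ in such a state. By a union bound over subsets, for any $\ell$ given consecutive slots,

$$\Pr\{\text{more than }\mu\ell/16\text{ of them are jammed and collision-free}\}\le2^\ell e^{-2\ell}\le e^{-\ell}. \tag{20}$$

*Step 1: a burst sustains a jam.* We claim that there is an integer $C_1$ with the following property. From any state with $n_0\ge C_1K/2$ packets in stage $0$, all states before $\tau$ are jammed with probability at least $1/2$.

Let $J=\lceil48rC_0/\mu\rceil$ and $t_1=\lceil C_2W\rceil$, where $C_2\ge2^{J+1}$ is a constant. For $t>t_1$ and $1\le j\le J$, put $\ell_j=\lfloor t2^{-j}\rfloor\ge W$. Consider the newcomers of the slots $[t-2\ell_j,t-\ell_j)$. By (5), each has scheduled window at most $6r\ell_j$ at time $t$ with probability at least $1/2$. By Chernoff's bound and (20), the following two statements hold except with probability $2e^{-\mu\ell_j/16}$:

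- at least $\mu M\ell_j/4$ of these newcomers have such a window;
- at most $\mu\ell_j/8$ of the slots $[t-2\ell_j,t)$ are jammed and collision-free.

Choose $C_2$ so that the exceptional probabilities, summed over $t$ and $j$, are at most $1/4$.

By (5) and Markov's inequality, with probability at least $3/4$, at least half of the $n_0$ initial packets have scheduled window at most $8(W+rt_1)$ at time $t_1$. In that case, for all $t\le t_1$,

$$f(x_t)\ge\frac{n_0/2-Mt_1}{8(W+rt_1)}\ge C_0M,$$

provided that $C_1$ is large.

Suppose that all these events hold, that $t_1<t<\tau$, and that all earlier states are jammed. For each $j$, at least $\mu M\ell_j/8$ of the newcomers counted above are still present, and they contribute at least $\mu M/(48r)$ to $f(x_t)$. The $J$ intervals are disjoint, so $x_t$ is jammed. Induction proves the claim.

*Step 2: the probability of a burst.* Let $t_0=\lfloor W\rfloor$. A binomial variable with mean $y$, success probability at most $1/2$ and at least $j$ trials equals $j$ with probability at least $(y/j)^je^{-2y}$. So with probability at least $e^{-CK}$, each of the first $t_0$ slots has exactly $C_1M$ newcomers. Each of these has no scheduled attempt before slot $t_0$ with probability at least $(1-1/W)^{W-1}\ge1/e$.

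Combining this with Step 1, from any state, with probability at least $e^{-CK}$ all $x_t$ with $t_0\le t<\tau$ are jammed. Choose $a$ so that $e^{-CK}\ge N^{-1/4}$.

*Step 3: repeated trials.* Start a trial at time $0$. Start a new one whenever an unjammed state occurs before $\tau$ and at least $t_0$ slots into the current trial. Each trial is the last with conditional probability at least $N^{-1/4}$. Except with superpolynomially small probability, there are thus at most $N^{1/3}$ trials, and at most $WN^{1/3}$ unjammed slots before $\tau$.

With a similar exception, for all $\sqrt N\le t\le N^2$, the first $t$ slots bring at least $\mu Mt/2$ newcomers and include at most $\mu t/16$ jammed collision-free slots. For $t<\sqrt N$ we use $V_t\le V_0+Mt$. Hence, with probability at least $1-N^{-13}$,

$$V_t\le V_0+N^{2/3}-\mu Mt/4\quad\text{for all }t\le\min(\tau,N^2). \tag{21}$$

Apply (21) from every starting time up to $N^2$. All these instances hold with probability at least $1-N^{-10}$. The instance from time $0$ forces $\tau\le N^2$. Let $t'$ be the last time up to $N^2$ with $V_{t'}<\epsilon N$. If $t'=N^2$ we are done. Otherwise the instance from $t'+1$ gives $V_{N^2}\le\epsilon N+M+N^{2/3}\le\delta N/2$. ∎

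## APPENDIX D. PROOF OF LEMMA 6

Let $n_b$ be the number of packets in stage $b$. Put $W_b=Wr^b$, $f_b=n_b/W_b$ and $\bar f_b=\lambda p_c^b$, so that $\sum_b\bar f_b=G$. Let $I_b$ and $O_b$ count the packets entering and leaving stage $b$ in a slot, and put $\iota_b=\mathrm E_xI_b$. Then

$$\mathrm E_xO_b=f_b,\qquad\mathrm E_xO_b^2\le f_b+f_b^2,\qquad\iota_0\le\lambda+s,\qquad\iota_{b+1}\le pf_b.$$

We first bound second moments. We have

$$\Delta(n_b^2/W_b)\le\iota_b^2-f_b^2+(\mathrm E_xI_b^2+f_b+f_b^2)/W.$$

Since $n_b^2\le T$ and $W\to\infty$, averaging gives $\langle f_b^2\rangle\le C(1+\langle\mathrm E_xI_b^2\rangle)$. Now $I_0\le M+\sum_iA_i$ and $I_{b+1}\le O_b$. By induction, $\langle\mathrm E_x(I_b-O_b)^2\rangle\le C_b$ for each fixed $b$.

Let $\omega=W^{-1/2}$, and define $\chi$ by $\chi(0)=0$ and $\chi'(y)=\min(1,y^+/\omega)$. The function $W_b\chi(f_b-\bar f_b)$ takes values in $[0,N]$. By Taylor's formula, its drift is at most

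$$(\iota_b-\bar f_b)^+-(f_b-\bar f_b)^++\omega+\frac{\mathrm E_x(I_b-O_b)^2}{2\omega W}.$$

With $j_b=\langle(\iota_b-\bar f_b)^+\rangle$, it follows that $\langle(f_b-\bar f_b)^+\rangle\le j_b+o(1)$.

Next, $\iota_{b+1}-\bar f_{b+1}\le p(f_b-\bar f_b)^++\bar f_b\xi$, and $p\le1-\frac12\mathbf 1_{\mathcal C}$. Therefore $j_0\le\langle s\rangle$ and

$$j_{b+1}\le j_b-\tfrac12\langle(f_b-\bar f_b)^+\mathbf 1_{\mathcal C}\rangle+\bar f_b\langle\xi\rangle+o(1). \tag{22}$$

Finally, fix $J$. The number of packets in stages $J$ and above has drift at most $\iota_J-(1-p)\sum_{b\ge J}f_b$. Hence

$$\tfrac12\Big\langle\mathbf 1_{\mathcal C}\sum_{b\ge J}f_b\Big\rangle\le\bar f_J+j_J+N/T.$$

Adding (22) over $b<J$ gives

$$\tfrac12\langle(f-G)^+\mathbf 1_{\mathcal C}\rangle\le\langle s\rangle+G\langle\xi\rangle+\bar f_J+o(1).$$

Since $J$ is arbitrary and $\bar f_J\to0$, the lemma follows. ∎
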